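\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\M}{\mathrm M}
\newcommand{\F}{\mathcal F}

\title{A Short Proof of the Memory Limitations of Prompt Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompt tuning adapts a frozen transformer by placing trainable tokens before its input. Meyer, Michelessa, Chaux and Tan showed that the number of input/output pairs that can be reliably stored in this way is bounded, however long the prompt. Their proof rests on two entropy estimates for the Wasserstein space, one of which comes from Frostman's lemma and a theorem of Kloeckner. We give a self-contained proof of their bound, with their constants, from one volume comparison used twice and one coupling. The argument describes a prompt by a histogram in which the input occupies one extra bin. This also closes a gap in the original treatment of prompts of different lengths.
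\end{abstract}

\section{Introduction}

A pretrained transformer \citep{vaswani} can be adapted to a new task without changing its weights, by optimizing a sequence of tokens, the pre-prompt, that precedes every input \citep{lester}. A basic test of this method is memorization. Given $k$ inputs and $k$ targets, one asks for a single pre-prompt that sends each input close to its target.

The main result of \citet{meyer25}, their Theorem~4.10, says that beyond a threshold independent of the pre-prompt length, this is possible only for a proportion of targets that is exponentially small in $k$. The proof regards sequences as probability measures, and then estimates the size of the infinite-dimensional space of measures from above and from below. Both estimates are imported. We consider the following question:

{\it Can the memory bound be proved directly, without the entropy theory of Wasserstein spaces and with no loss in the constants?}

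It can. Cut the token space into small cells, and record the fraction of the context that the pre-prompt places in each cell, together with the fraction left to the input. This gives a point of a simplex, whatever the length of the pre-prompt. Attach a small copy of the simplex to that point. If two copies meet, the two pre-prompts act almost identically on every input. Pre-prompts that act differently therefore give disjoint copies, and volume bounds their number.

\subsection{Contributions}

\begin{itemize}
\item We prove the bound and the threshold of \citet[Theorem~4.10]{meyer25} for every norm and every Wasserstein exponent $q\ge1$, with a slightly smaller numerator (Section~\ref{sec:any}). The entire proof is Lemma~\ref{lem:volume} and Appendix~\ref{app:main}.
\item The original statement contains an unspecified constant $C$. Our proof covers every value of $C$ for which the original family of targets exists, and another volume comparison gives an explicit value (Proposition~\ref{prp:targets}). The original statement also omits $C$ from its closing $O(\cdot)$ expression. We prove that expression for large embedding radius and show that it is false in general (Remark~\ref{rem:C}).
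\item The same lemma gives the companion bound for pre-prompts of fixed length (Section~\ref{sec:fixed}) and a bound for masked self-attention (Section~\ref{sec:masked}). We do not revisit the separate results of \citet{meyer25} on single-layer transformers.
\end{itemize}

\subsection{Related Works}

\textbf{Limitations of Prompt Tuning.}
\citet{wang} exhibit data sets that a single-layer transformer cannot memorize through prompting. The framework we use, and the plan of comparing the number of distinguishable pre-prompts with the number of targets, are due to \citet{meyer25}. Their later work \citep{meyer26} counts generated token sequences under a finite precision assumption, again through an entropy bound for the Wasserstein space. Section~\ref{sec:masked} uses the fact that a few tokens have little influence in a long context. This idea appears in \citet[Lemma~5]{hahn} and, for long hard prompts, in \citet{yu}.

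\textbf{Entropy of Wasserstein Spaces.}
Discretizing the underlying space and then working with weights in a simplex is the method of \citet[Theorem~A.1]{bgv} and \citet[Lemma~4]{nguyen}. These upper bounds are the closest predecessors of our argument. We borrow their idea, but construct no approximating measures and no net of weights: the coupling is read off from a point where two simplices meet.

For the lower bound, \citet{meyer25} use a theorem of \citet{kloeckner} and Frostman's lemma. \citet[Theorem~1.6]{berger}, in an argument obtained with R.~Peyre, give an elementary alternative that uses measures on a separated set, balanced binary codes, a large deviation inequality and Stirling's formula. Proposition~\ref{prp:targets} keeps their separated set and their greedy selection, and replaces the rest with the volume of an $\ell_1$ ball.

The simplest proof we can assemble from earlier work thus has four parts: the reduction of \citet{meyer25}, a repair of that reduction (Remark~\ref{rem:gap}), one of the two upper bounds, and the coding argument. Appendix~\ref{app:main} replaces the first three, and Appendix~\ref{app:targets} replaces the fourth.

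\subsection{Notations}

Fix a norm $\|\cdot\|$ on $\R^d$ and real numbers $q\ge1$ and $r,L,\eps>0$. Tokens lie in the closed ball $B\subset\R^d$ with center $0$ and radius $r$, the embedding radius. A sequence of $n$ tokens is a matrix $\bZ\in B^n$ with columns $\bZ_1,\dots,\bZ_n$, and $[\bP,\bX]$ denotes concatenation. We write $\mathcal P(B)$ for the Borel probability measures on $B$, and $[k]=\{1,\dots,k\}$. Points of a metric space are \emph{$\rho$-distinct} if their pairwise distances exceed $\rho$.

\section{Lipschitz Mean-Field Transformers}

The empirical measure of a sequence, and the Wasserstein distance between compactly supported probability measures, are
\[
\M(\bZ)=\frac1n\sum_{j=1}^n\delta_{\bZ_j},
\qquad
W_q(\mu,\nu)=\Big(\inf_\pi\int\|x-y\|^q\,\mathrm d\pi(x,y)\Big)^{1/q},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Replacing the sums in self-attention by integrals turns an unmasked transformer $\tau$ into a map $T$ on measures with $T(\M(\bZ))=\M(\tau(\bZ))$, its mean-field generalization \citep{sander,castin}.

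\begin{definition}[Lipschitz Constant]
The map $T$ is $L$-Lipschitz if $W_q(T(\mu),T(\nu))\le L\,W_q(\mu,\nu)$ for all $\mu,\nu\in\mathcal P(B)$.
\end{definition}

This is the hypothesis of \citet[Theorem~4.10]{meyer25}. We use nothing else about $T$.

\section{Packing by Translates}

Our tool is the classical volume argument \citep[Section~4.2]{vershynin}, stated so that it applies to a simplex as well as to a ball.

\begin{lemma}\label{lem:volume}
Let $S$ be a compact convex set of dimension $n$, and let $t>0$. A family of pairwise disjoint sets of the form $x+tS$, with $x\in S$, has at most $(1+1/t)^n$ members.
\end{lemma}

\begin{proof}
Each member has $n$-dimensional volume $t^n\operatorname{Vol}(S)$. By convexity, they all lie in $(1+t)S$, whose volume is $(1+t)^n\operatorname{Vol}(S)$.
\end{proof}

A \emph{$\rho$-net} of a set is a maximal family of $\rho$-distinct points in it. By maximality, every point of the set is within $\rho$ of the net. Taking $t=\rho/(2r)$ in Lemma~\ref{lem:volume} shows that, in an $n$-dimensional normed space,
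\begin{equation}\label{eq:ball}
\text{a ball of radius $r$ contains at most $(1+2r/\rho)^n$ points that are $\rho$-distinct.}
\end{equation}

The next result serves only to give a value to the constant $C$. It is proved in Appendix~\ref{app:targets}.

\begin{proposition}\label{prp:targets}
The space $(\mathcal P(B),W_q)$ contains a finite family $\F$ of $3\eps$-distinct measures with $\log|\F|\ge(\frac r{33\eps})^d-1$.
\end{proposition}

\section{The Bounded Memory of Prompt Tuning}

We first fix the meaning of the proportion of accessible outputs. We then treat pre-prompts of a given length (Section~\ref{sec:fixed}) and, independently, pre-prompts of arbitrary length (Section~\ref{sec:any}).

\subsection{Accessible Targets}

Fix inputs $\bX^1,\dots,\bX^k\in B^m$. The \emph{output} of a pre-prompt $\bP\in B^{m_p}$ is the $k$-tuple
\[
\Phi(\bP)=\big(T(\M([\bP,\bX^i]))\big)_{i\in[k]}.
\]
The distance between two $k$-tuples of measures is $\max_iW_q(\mu^i,\nu^i)$.

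\begin{definition}[$\eps$-Accessible Target]
A target $(\mu^1,\dots,\mu^k)$ is \emph{$\eps$-accessible} if it is within $\eps$ of $\Phi(\bP)$ for some pre-prompt $\bP$, of any length.
\end{definition}

\begin{definition}[Reference Family]
A \emph{reference family with constant $C>0$} is a finite set $\F\subset\mathcal P(B)$ of $3\eps$-distinct measures with $|\F|\ge\frac1C\exp(3^d/\eps^d)$. The \emph{proportion of $\eps$-accessible targets} is the fraction of $\F^k$ that is $\eps$-accessible.
\end{definition}

\begin{remark}
The space $\mathcal P(B)$ has no canonical volume. These definitions spell out what \citet[Appendix~D]{meyer25} count: $k$-tuples drawn from a $3\eps$-distinct family of that size. Their constant $C$, which their Proposition~3.6 allows to depend on $\eps$, enters only through the size of the family. Remark~\ref{rem:other} treats other notions of proportion.
\end{remark}

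\subsection{The Limit for Pre-Prompts of a Given Length}\label{sec:fixed}

In this subsection only, targets are sequences and proportions are volumes. As in \citet[Appendix~C]{meyer25}, the pre-prompt and each target $\mathbf Y^i$ range over the balls of radius $r$ for given norms on $\R^{d\times m_p}$ and $\R^{d\times m}$. Let $g_i(\bP)$ be the last $m$ columns of $\tau([\bP,\bX^i])$. The tuple $(\mathbf Y^i)_{i\in[k]}$ is $\eps$-accessible if some $\bP$ satisfies $\|g_i(\bP)-\mathbf Y^i\|\le\eps$ for all $i$.

\begin{theorem}\label{thm:fixed}
If every $g_i$ is $L$-Lipschitz, the $\eps$-accessible tuples occupy a proportion of the volume that is at most
\[
\max\Big(1,\frac{3Lr}\eps\Big)^{dm_p}\Big(\frac{2\eps}r\Big)^{dmk}.
\]
\end{theorem}

For $3Lr\ge\eps$, this implies Theorem~4.7 of \citet{meyer25}, which has $3\eps/r$ in place of $2\eps/r$ and no maximum. The maximum is needed for small $L$: the zero map is $L$-Lipschitz for every $L>0$, and its proportion is $(\eps/r)^{dmk}$ when $\eps\le r$.

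\begin{proof}[Sketch of Proof]
Every accessible tuple is within $2\eps$ of the image of an $\eps/L$-net of pre-prompts. The details are in Appendix~\ref{app:fixed}.
\end{proof}

\subsection{The Limit for Pre-Prompts of Arbitrary Length}\label{sec:any}

We now state the main theorem. Part (ii) is the bound of \citet[Theorem~4.10]{meyer25}.

\begin{theorem}\label{thm:main}
Let $T$ be $L$-Lipschitz, let $k,m\ge1$, and let $\bX^1,\dots,\bX^k\in B^m$.
\begin{enumerate}
\item[(i)] A family of pre-prompts, of arbitrary lengths, whose outputs are $\eps$-distinct has at most
\[
K:=\Big(1+3\big(\tfrac{2Lr}\eps\big)^q\Big)^{(6Lr/\eps)^d}
\]
members.
\item[(ii)] For every reference family $\F$ with constant $C$, the proportion of $\eps$-accessible targets is at most
\begin{equation}\label{eq:main}
\frac K{|\F|^k}\le
\frac{\Big(e\big(1+(\frac{4Lr}\eps)^q\big)\Big)^{(6Lr/\eps)^d}}{\big(\frac1C\exp(3^d/\eps^d)\big)^k}.
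\end{equation}
\end{enumerate}
\end{theorem}

In particular, when $\log C<(3/\eps)^d$, the bound decays exponentially in $k$ and is below $1$ as soon as
\[
k>\frac{(\frac{6Lr}\eps)^d\big(1+\log(1+(\frac{4Lr}\eps)^q)\big)}{(\frac3\eps)^d-\log C}.
\]

\begin{proof}[Sketch of Proof]
Part (ii) follows from (i) by the triangle inequality. Part (i) has three steps.
\begin{itemize}
\item Lemma~\ref{lem:volume}, applied to $B$, gives at most $(6Lr/\eps)^d$ small cells.
\item Each pre-prompt has a histogram $a$ in a simplex $\Delta$, with one bin per cell and one bin for the input.
\item If $a+t\Delta$ meets $a'+t\Delta$, all but a fraction $t$ of the two contexts can be matched bin by bin, so the outputs are close. Lemma~\ref{lem:volume}, applied to $\Delta$, concludes.\qedhere
\end{itemize}
\end{proof}

Appendix~\ref{app:main} contains the complete proof.

\begin{remark}[The Constant $C$]\label{rem:C}
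By Proposition~\ref{prp:targets}, a reference family always exists with
\[
\log C=1+\big(\tfrac3\eps\big)^d-\big(\tfrac r{33\eps}\big)^d.
\]
Two antipodal Dirac masses also give one with $\log C<(3/\eps)^d$ whenever $2r>3\eps$. If $r\ge99$, then $C=e$ works for all $\eps$. If $r\ge99+33\eps$, then $C=1$ works, because $(3/\eps+1)^d\ge(3/\eps)^d+1$.

Whenever $C\le1$, the bound \eqref{eq:main} is $O(\exp(-k3^d/\eps^d))$. \citet{meyer25} write this last expression without a condition, but some condition is necessary. Appendix~\ref{app:C} shows that for $r=1$ it can fail for every product probability measure on targets, and that $C$ cannot then be independent of $\eps$.
\end{remark}

\begin{remark}[The Extra Bin]\label{rem:gap}
The original proof deduces that two outputs are close from the closeness of $\M(\bP)$ and $\M(\bP')$. This can fail when the lengths differ. Let $T$ be the identity, $\bX=[-\mathbf p]$, $\bP=[\mathbf p]$ and $\bP'=[\mathbf p,\dots,\mathbf p]$. Then $\M(\bP)=\M(\bP')$, while the $W_1$ distance between the outputs tends to $\|\mathbf p\|$ as $\bP'$ grows. The bin for the input records the missing quantity $m/(m+m_p)$.
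\end{remark}

\begin{remark}[Other Notions of Proportion]\label{rem:other}
By (i), the outputs have an $\eps$-net with at most $K$ points, and every accessible target is within $2\eps$ of it. Suppose that the $k$ target measures are drawn independently from any law giving mass at most $p$ to each closed ball of radius $2\eps$. Then the accessible targets lie in an event of probability at most $Kp^k$.
\end{remark}

\section{The Limit for Masked Self-Attention}\label{sec:masked}

\citet{meyer25} remark that their theorem extends to masked self-attention, without giving a statement. We prove a version with the same decay $|\F|^{-k}$. Its numerator is again independent of the pre-prompt length, but unlike $K$ it depends on the input length $m$.

A masked transformer $\tau$ of embedding radius $r$ maps $B^n$ to $B^n$ for every $n$, and its $j$-th output token depends only on the first $j$ input tokens. We call it $L$-Lipschitz if it is so on every $B^n$ for the position-aware distance $(\frac1n\sum_j\|\bZ_j-\bZ'_j\|^q)^{1/q}$. Accessibility is defined as before, with $\Phi(\bP)=(\M(\tau([\bP,\bX^i])))_{i\in[k]}$.

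\begin{theorem}\label{thm:masked}
Let $\tau$ be an $L$-Lipschitz masked transformer, and let $n=\lceil m(2r/\eps)^q\rceil$. For all inputs $\bX^1,\dots,\bX^k\in B^m$ and every reference family $\F$, the proportion of $\eps$-accessible targets is at most
\[
\frac{|\F|+n\,(1+2Lr/\eps)^{dn}}{|\F|^k}.
\]
\end{theorem}

\begin{proof}[Sketch of Proof]
Pre-prompts of length at least $n$ reach only targets whose $k$ entries coincide. Shorter ones are counted by \eqref{eq:ball}. The details are in Appendix~\ref{app:masked}.
\end{proof}

\section{Conclusion}

At a given precision, a Lipschitz mean-field transformer depends on its pre-prompt only through a histogram with a fixed number of bins. The memory bound of \citet{meyer25} is therefore a finite-dimensional packing statement, and it follows from the same volume argument as their bound for pre-prompts of a given length.

\appendix

\section{Proof of Proposition~\ref{prp:targets}}\label{app:targets}

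\begin{proof}
Let $z_0,\dots,z_n$ be a $33\eps$-net of $B$. The balls of radius $33\eps$ around these points cover $B$, so $n+1\ge(\frac r{33\eps})^d$ by volume. It suffices to find at least $e^n$ measures, and we may assume $n\ge1$.

Let $S=\{a\in[0,\infty)^n:\|a\|_1\le1\}$. For $a\in S$, put $a_0=1-\|a\|_1$ and $\mu_a=\sum_{j=0}^na_j\delta_{z_j}$. Any coupling of $\mu_a$ and $\mu_b$ moves a mass of at least $1-\sum_{j=0}^n\min(a_j,b_j)\ge\frac12\|a-b\|_1$ between different net points. Hence
\[
W_q(\mu_a,\mu_b)\ge W_1(\mu_a,\mu_b)\ge\tfrac{33}2\eps\,\|a-b\|_1 .
\]
A $\frac2{11}$-net of $S$ for $\|\cdot\|_1$ therefore gives $3\eps$-distinct measures. The unit $\ell_1$ ball consists of $2^n$ reflected copies of $S$, so a ball of radius $\frac2{11}$ has volume $(\frac4{11})^n\operatorname{Vol}(S)$. Since these balls around the net cover $S$, the net has at least $(\frac{11}4)^n\ge e^n$ points.
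\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
The pre-prompts have an $\eps/L$-net with at most $\max(1,3Lr/\eps)^{dm_p}$ points: take $\{0\}$ if $Lr\le\eps$, and use \eqref{eq:ball} otherwise. For every accessible tuple, some net point $\bP$ satisfies $\|g_i(\bP)-\mathbf Y^i\|\le2\eps$ for all $i$. For each net point, these conditions define a product of $k$ balls, of relative volume $(2\eps/r)^{dmk}$. Summing over the net gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (i)]
Put $\eta=\eps/(2Lr)$. Any two outputs are within $2Lr$ of each other, so if $\eta\ge1$ the family has at most one member. Assume $\eta<1$, and define $s,t\in(0,1)$ by
\[
s=\frac{2\eta}{3-\eta},\qquad t=\frac{\eta^q}3 .
\]
Since $s=\eta\,\frac{2+s}3$, convexity of $x\mapsto x^q$ gives $s^q\le t(2+s^q)$, that is,
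\begin{equation}\label{eq:st}
(1-t)s^q+t\le\eta^q .
\end{equation}

\emph{Cells.} Take an $rs$-net of $B$, and assign each point of $B$ to its nearest net point, breaking ties by a fixed order. This partitions $B$ into $N$ cells of diameter at most $2rs$. By \eqref{eq:ball}, $N\le(1+2/s)^d=(6Lr/\eps)^d$.

\emph{Histograms.} Sort the tokens of $[\bP,\bX^i]$ into $N+1$ bins. Bin $0$ holds the tokens of $\bX^i$, and bin $j\in[N]$ holds the tokens of $\bP$ that lie in the $j$-th cell. Let $a_j$ be the fraction of all $m_p+m$ tokens that are in bin $j$. The histogram $a=(a_0,\dots,a_N)$ does not depend on $i$, and it lies in the $N$-dimensional simplex
\[
\Delta=\Big\{a\in[0,\infty)^{N+1}:\sum_ja_j=1\Big\}.
\]

\emph{Coupling.} Let $\bP,\bP'$ have histograms $a,a'$, and suppose that $a+t\Delta$ meets $a'+t\Delta$. Write $a+tu=a'+tu'$ with $u,u'\in\Delta$. Then
\[
c_j:=\min(a_j,a'_j)\ge a_j-tu'_j,\qquad\text{so}\qquad\sum_jc_j\ge1-t .
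\]
Fix $i$. Splitting by bins gives $\M([\bP,\bX^i])=\sum_ja_j\alpha_j$ and $\M([\bP',\bX^i])=\sum_ja'_j\alpha'_j$. Here $\alpha_0=\alpha'_0=\M(\bX^i)$, and for $j\ge1$ both $\alpha_j$ and $\alpha'_j$ are probability measures on the $j$-th cell, chosen arbitrarily for empty bins.

Leave $c_0\alpha_0$ in place, transport $c_j\alpha_j$ to $c_j\alpha'_j$ for each $j\ge1$, and couple the remaining masses arbitrarily. A mass of at least $1-t$ travels at most $2rs$, and the rest travels at most $2r$. By \eqref{eq:st},
\[
W_q\big(\M([\bP,\bX^i]),\M([\bP',\bX^i])\big)\le2r\big((1-t)s^q+t\big)^{1/q}\le2r\eta=\frac\eps L .
\]
This holds for every $i$, so $\Phi(\bP)$ and $\Phi(\bP')$ are within $\eps$ of each other.

Pre-prompts with $\eps$-distinct outputs therefore have disjoint sets $a+t\Delta$. By Lemma~\ref{lem:volume}, there are at most $(1+1/t)^N\le K$ of them.
\end{proof}

\begin{proof}[Proof of (ii)]
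For each accessible target in $\F^k$, choose a pre-prompt whose output is within $\eps$ of it. The targets are $3\eps$-distinct, so these outputs are $\eps$-distinct. By (i), at most $K$ of the $|\F|^k$ targets are accessible. Finally, $1+3x^q\le e(1+(2x)^q)$ for $x=2Lr/\eps$, which gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:masked}}\label{app:masked}

\begin{proof}
For each accessible target in $\F^k$, choose a pre-prompt whose output is within $\eps$ of it. Matching equal positions shows that the $W_q$ distance between the empirical measures of two sequences of the same length is at most their position-aware distance.

Suppose that a chosen pre-prompt $\bP$ has length $m_p\ge n$. The sequences $\tau([\bP,\bX^i])$, $i\in[k]$, share their first $m_p$ tokens. Their empirical measures are thus within $2r(\frac m{m+m_p})^{1/q}\le\eps$ of one another. The entries of the target are then within $3\eps$ of one another, and so they coincide. There are at most $|\F|$ such targets.

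Two chosen pre-prompts $\bP,\bP'$ of the same length $m_p<n$ have $\eps$-distinct outputs, so $\max_j\|\bP_j-\bP'_j\|>\eps/L$. By \eqref{eq:ball}, applied to the ball $B^{m_p}$ of this norm, there are at most $(1+2Lr/\eps)^{dm_p}$ of them. Summing over $m_p<n$ completes the proof.
\end{proof}

\section{Proof that the Constant $C$ Cannot Be Omitted}\label{app:C}

This appendix justifies the last assertion of Remark~\ref{rem:C} and is not used elsewhere.

\begin{proposition}
Let $d=q=r=1$ and $\eps=2/n$ with $n\in\mathbb N$. Let $T$ be the identity, which is the transformer with all weights zero. For every Borel probability measure $\nu$ on $\mathcal P(B)$ and every $k$, there are inputs for which the $\eps$-accessible targets contain a set of $\nu^{\otimes k}$-measure at least $4^{-nk}$.
\end{proposition}

\begin{proof}
Let $\mu\in\mathcal P(B)$, with nondecreasing quantile function $Q:[0,1]\to[-1,1]$. On each of $n$ equal subintervals, replace $Q$ by its value at the midpoint. The $L^1$ error on a subinterval is at most $\frac1{2n}$ times the increase of $Q$ there, so the total error is at most $1/n$. Rounding the $n$ values to the grid $\{-1+\frac{2l-1}n:l\in[n]\}$ adds at most $1/n$.

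Thus $\mathcal P(B)$ is covered by $\binom{2n-1}n\le4^n$ closed $W_1$ balls of radius $\eps$ with centers of the form $\M(\bX)$, $\bX\in B^n$. One of them has $\nu$-measure at least $4^{-n}$. Take all $k$ inputs and the pre-prompt equal to the corresponding $\bX$. Since $\M([\bX,\bX])=\M(\bX)$, every $k$-tuple from that ball is accessible.
\end{proof}

Here $\exp(-3k/\eps)=(e^{3/2})^{-nk}$ and $e^{3/2}>4$, so the accessible proportion is not $O(\exp(-3k/\eps))$. Moreover, a bound of the form \eqref{eq:main} for all large $k$ forces $C\ge(e^{3/2}/4)^n$, which is unbounded as $\eps\to0$.

\end{document}
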